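# An inapproximability theorem for fuzzy subspace clustering and balanced bicliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how closely a polynomial-time algorithm can approach the global minimum of the fuzzy subspace clustering (FSC) objective. With $d$ dimensions, fuzzifier $\alpha$ and any fixed number $k\ge 2$ of clusters, the factor $2d^{\alpha-1}$ is attainable, while the factor $d^{c(\alpha-1)}$ is NP-hard for an absolute constant $c>0$. For large $k$, $c$ can be taken arbitrarily close to 1. To treat two clusters, we prove that the maximum balanced biclique problem is NP-hard to approximate within a polynomial factor.

*Keywords:* Subspace clustering; Hardness of approximation; Balanced biclique; Probabilistically checkable proofs

## 1. Introduction

In high dimensional data, a cluster is often compact in only some dimensions, and these differ from cluster to cluster [1]. Soft subspace clustering algorithms therefore learn dimension weights for each cluster [2]. The FSC algorithm [3] does so by minimizing one objective alternately over the centers, the weights and the partition. Gan and Wu [4] studied its convergence to points that cannot be improved by changing any one of the three.

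Convergence of this kind leaves open how good the limit is, and whether a better initialization or another algorithm could guarantee a nearly optimal one. For $k$-means with fixed $k$, such a guarantee is available in linear time [5]. We show that for FSC, unless P = NP, every polynomial-time method loses a power of the dimension, even with two clusters. For large fixed $k$, essentially nothing beats giving each cluster a single dimension.

The two-cluster case leads to the problem of finding the largest $K_{t,t}$ in a bipartite graph. Its inapproximability has been derived from the hardness of random 3SAT [6], from the absence of subexponential algorithms for NP [7,8], from a strong unique games conjecture [9], and from the small set expansion hypothesis [10]. To our knowledge, NP-hardness was not known for any constant factor greater than 1. We prove it for a polynomial factor, by a deterministic reduction.

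We use the consistency graph [11] of a probabilistically checkable proof (PCP) [12,13]. The difficulty is that the two sides of a biclique can avoid all conflicts by reading disjoint parts of the proof. As in the work of Feige [6] and Khot [8], we prevent this with parity tests whose queries look independent. The main step is a PCP of polynomial size whose correct proofs pass such tests. It is built from the minors of a matrix.

Several ingredients have precedents. The correction argument follows Rubinfeld and Sudan [14], iterated with the help of expansion as in Ref. [15]. Certifying zeros by ideal membership follows Refs. [16,17]. Low-rank directions are used for expansion in Ref. [18]. We also recall that a 2026 preprint of S. Mao on Cayley high dimensional expanders uses algebraic curves to obtain many functions that are affine along an expanding set of directions. We could not consult that preprint. We make no claim to this device, and we prove what we need of it.

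## 2. The FSC problem

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$, and fix $k\ge2$, $\alpha>1$ and $\varepsilon>0$. Let $C=(C_1,\dots,C_k)$ be a partition of the points into nonempty clusters, let $Z=(z_{jh})$ be a matrix of centers, and let $W=(w_{jh})$ be a nonnegative $k\times d$ matrix with row sums 1. The FSC objective is

$$E(W,Z,C)=\sum_{j=1}^k\sum_{h=1}^d w_{jh}^\alpha\Big(\varepsilon+\sum_{\mathbf x_i\in C_j}(x_{ih}-z_{jh})^2\Big).\tag{1}$$

For a given partition, the cluster means are optimal centers. Let $c_{jh}$ be the bracket in Eq. (1) at these centers. The optimal weights are proportional to $c_{jh}^{-1/(\alpha-1)}$ [4], so

$$E(C):=\min_{W,Z}E(W,Z,C)=\sum_{j=1}^k\Big(\sum_{h=1}^d c_{jh}^{-1/(\alpha-1)}\Big)^{1-\alpha}.\tag{2}$$

An algorithm *approximates FSC within a factor $\rho$* if it always returns a partition $C$ with $E(C)\le\rho\min_{C'}E(C')$. The following baseline runs in polynomial time for fixed $k$.

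**Algorithm 1.** One dimension per cluster.

1. Enumerate all choices of distinct indices $i_1,\dots,i_k$ and of dimensions $h_1,\dots,h_k$.
2. For each choice, give cluster $j$ the center $\mathbf x_{i_j}$ and put all its weight on $h_j$.
3. Put $\mathbf x_{i_j}$ in $C_j$, and put every other point $\mathbf x_i$ in a cluster minimizing $|x_{ih_j}-z_{jh_j}|$.
4. Return the partition for which Eq. (1) was smallest.

## 3. Known results

We use the following published results.

**Theorem 1** ([19,20]). *Let $q\ge16$ be a power of 4. For each $\ell=(q-\sqrt q)\,q^{i/2}$, $i\ge0$, there is a function field over $\mathbb F_q$ of genus at most $\ell/(\sqrt q-1)$ with distinct rational places $P_1,\dots,P_\ell,P_\infty$. For $a<\ell$, a generator matrix of the code obtained by evaluating $\mathcal L(aP_\infty)$ at $P_1,\dots,P_\ell$ is computable in time polynomial in $\ell$.*

**Corollary 2.** *For every $\lambda\in(0,1)$ there is a power $q\ge1/\lambda$ of 4 with the following property. Given $m$, one can compute in time polynomial in $m$ a list $\mathbf u_1,\dots,\mathbf u_\ell\in\mathbb F_q^m$, with $\ell=O(m)$, that includes the $m$ unit vectors. Every quadratic form vanishes either on the whole list or on at most $\lambda\ell$ of its members.*

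**Proof.** Take $\sqrt q-1\ge4/\lambda$, the least admissible $\ell\ge4m/\lambda$, and $a=\lfloor\lambda\ell/2\rfloor$. By Riemann–Roch the code has dimension at least $\lambda\ell/4\ge m$. Use the columns of a systematic generator matrix of an $m$-dimensional subcode. The values of a quadratic form on these columns are the values of a function in $\mathcal L(2aP_\infty)$, which is zero or has at most $2a$ zeros. □

**Theorem 3** ([21]). *If a map $f$ between finite abelian groups violates $f(y+y')=f(y)+f(y')$ on a fraction $\rho<1/6$ of the pairs, then it differs from some homomorphism on at most a fraction $2\rho$ of its domain.*

**Theorem 4** ([22]; see also Ref. [23]). *For every $\sigma>0$ there are arbitrarily large $D$ such that, for each square $N$, one can construct in polynomial time a $D$-regular multigraph on $N$ vertices with the following property. A random walk of $t$ steps with uniform start stays in a given set of density $b$ with probability at most $(b+\sigma)^t$. If $b>6\sigma$, this probability is at least $b(b-2\sigma)^t$.*

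The last two results are needed only for the sharp exponent at large $k$.

**Theorem 5** ([11,24]). *For every $\eta>0$ there are integers $\ell\ge4$ and $f\le\eta\ell$ for which the following is NP-hard. Given a graph whose vertices are divided into $R$ independent groups of size $2^f$, with $R$ a power of 2, distinguish clique number $R$ from clique number at most $2^{-\ell}R$.*

**Theorem 6** ([25]). *For every $\delta>0$ there is $K_\delta$ with the following property. For each fixed $s\in(0,1/2)$ and each large power $R$ of 2, one can construct in time polynomial in $R$ a list of $M\ge R$ tuples in $\{1,\dots,R\}^D$, with $D\le K_\delta\log M/\log(1/s)$, such that any $M^\delta$ or more of them together contain at least $sR$ distinct elements.*

## 4. Hardness of balanced bicliques

Let $\mathbb F=\mathbb F_q$ have characteristic 2, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. Random choices are uniform unless another distribution is named.

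**Definition 7.** Let $\mathcal G$ be a $k$-partite graph with parts $V_1,\dots,V_k$ of size $N$. Let $\tau(\mathcal G)$ be the largest $t$ for which there are sets $A_j\subseteq V_j$ of size $t$ such that any two vertices in different sets are adjacent. The problem $\mathrm{Gap}(k,\theta)$ is to distinguish $\tau(\mathcal G)\ge bN^\theta$ from $\tau(\mathcal G)\le b$, given $\mathcal G$ and a positive integer $b$.

**Definition 8.** A distribution $\nu$ on a finite $\mathbb F$-vector space $X$ is *$\lambda$-spread* if $\Pr_{v\sim\nu}[\xi(v)=0]\le\lambda$ for every nonzero linear functional $\xi$. A function $f$ on $X$ has *degree at most $s$ along $\nu$* if $t\mapsto f(x+tv)$ agrees with a polynomial of degree at most $s$ for every $x\in X$ and every $v$ in the support of $\nu$.

All propositions are proved in Appendix A. In the first one, a *test* consists of $r$ points of $X$ and a set of accepted tuples of values at these points.

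**Proposition 9.** *For every $\lambda>0$ there are a power $q\ge1/\lambda$ of 2, an integer $r$ and $\gamma\in(0,1)$ with the following property. From a graph $\Gamma$ one can list in polynomial time an $\mathbb F_q$-vector space $X$, a multiset of vectors whose uniform distribution $\nu$ is $\lambda$-spread, and a multiset of tests, such that:*

1. *Each of the $r$ points of a random test is uniform on $X$.*
2. *If $\Gamma$ is 3-colorable, some $f:X\to\mathbb F_q$ passes every test and has degree at most 9 along $\nu$.*
3. *Otherwise, every $f:X\to\mathbb F_q$ fails at least a fraction $\gamma$ of the tests.*

What this adds to the PCP theorem is the degree condition, with a bound that does not depend on $\lambda$.

A *position* is a pair $(x,\beta)\in X\times\mathbb F$. A function $f$ assigns to it the bit $\operatorname{Tr}(\beta f(x))$. Let $\Lambda$ be the set of sequences $((t_i,\beta_i))_{i=1}^{31}$ in $\mathbb F^2$ such that

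$$\sum_{i=1}^{31}\beta_i\,p(t_i)=0\quad\text{for every polynomial }p\text{ of degree at most }9.\tag{3}$$

A *parity test* is specified by $x\in X$, a direction $v$ from the multiset, and a member of $\Lambda$. It reads the bits at the positions $\pi_i=(x+t_iv,\beta_i)$ and accepts if their sum is even. The bits of a function of degree at most 9 along $\nu$ pass every parity test. The positions of a random parity test are exchangeable.

**Proposition 10.** *There is an absolute constant $\lambda_0>0$ such that, if $\nu$ is $\lambda_0$-spread and $q\ge1/\lambda_0$, then for every $\varphi:X\times\mathbb F\to[-1,1]$ and $1\le j\le30$,*

$$\Big|\mathbb E\prod_{i=1}^j\varphi(\pi_i)-(\mathbb E\varphi)^j\Big|\le2^{-40}\,\mathbb E|\varphi|.$$

**Proposition 11.** *Under the same assumptions, let $g,\psi:X\times\mathbb F\to\{-1,0,1\}$ satisfy $|g|+|\psi|=1$. Put $\eta=\mathbb E|\psi|$ and*

$$a_\pm=\frac12\,\mathbb E\Big[\prod_{i=1}^{31}\big(1\pm\psi(\pi_i)\big)+\prod_{i=1}^{31}g(\pi_i)\Big].\tag{4}$$

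*Then $\min(a_+,a_-)\le1-\eta/20$.*

**Theorem 12.** *There are constants $0<s_0<s_1<1$ such that, for bipartite graphs with $N$ vertices on each side, it is NP-hard to distinguish $\tau\ge s_1N$ from $\tau\le s_0N$.*

**Proof.** Apply Proposition 9 with $\lambda=\lambda_0$, and call its tests *ordinary*. Put $K=20rq^{r+1}$. Repeat each of the two lists of tests so that there are $N_0$ ordinary tests and $KN_0$ parity tests.

A *view* is a test together with a tuple of answers. A parity view assigns its answers to the positions read. An ordinary view with answers $b_1,\dots,b_r$ at $x_1,\dots,x_r$ assigns $\operatorname{Tr}(\beta b_i)$ to $(x_i,\beta)$ for all $i$ and $\beta$. A view with repeated queries may assign both bits to one position.

Each side of the graph is a copy of the set of views, so $N=(2^{31}K+q^r)N_0$. Two views on opposite sides are adjacent if both are accepting and no position receives 0 from one and 1 from the other.

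If $\Gamma$ is 3-colorable, take $f$ from Proposition 9(2). On each side, select for every test the view given by $f$. This shows that $\tau\ge(K+1)N_0$.

Suppose that $\Gamma$ is not 3-colorable, and let $(A,B)$ be a biclique with nonempty sides. Call a position *shared* if both $A$ and $B$ assign something to it. All bits assigned to a shared position must equal one bit $b$. Set $g=(-1)^b$ and $\psi=0$ there. At every other position set $g=0$, with $\psi=1$ if $B$ assigns nothing to it and $\psi=-1$ otherwise. Then $\eta=\mathbb E|\psi|$ is the fraction of unshared positions.

Consider the views in $A$ of one parity test. Their $i$th answer has two possible values if $\psi(\pi_i)=1$, one if $\psi(\pi_i)=0$, and none if $\psi(\pi_i)=-1$. The number of even strings obeying these restrictions is

$$\tfrac12\Big[\prod_i(1+\psi(\pi_i))+\prod_i g(\pi_i)\Big].$$

Thus $A$ has at most $KN_0a_+$ parity views. Likewise, $B$ has at most $KN_0a_-$.

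Define $f(x)$ to be the unique $b\in\mathbb F$ with $g(x,\beta)=(-1)^{\operatorname{Tr}(\beta b)}$ for all $\beta$, if there is one, and 0 otherwise. If all $rq$ positions of an ordinary test are shared, then each side contains at most one view of it, and none unless $f$ passes it. The remaining ordinary tests form a fraction at most $rq\eta$, and each has $q^r$ views. Hence each side has at most $(1-\gamma+rq^{r+1}\eta)N_0$ ordinary views. By Proposition 11,

$$\min(|A|,|B|)\le K\Big(1-\frac{\eta}{20}\Big)N_0+(1-\gamma+rq^{r+1}\eta)N_0=(K+1-\gamma)N_0.$$

Since $K,q,r,\gamma$ are constants and 3-colorability is NP-hard, the theorem follows. □

**Theorem 13** (*Hardness of balanced bicliques*). *There is $\theta_0>0$ such that $\mathrm{Gap}(k,\theta_0)$ is NP-hard for every $k\ge2$. In particular, maximum balanced biclique is NP-hard to approximate within $N^{\theta}$ for every $\theta<\theta_0$.*

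**Proof.** Start from Theorem 12. Replacing every vertex by $N$ copies preserves $\tau/N$, so we may assume that $N$ is a large square. Choose $\sigma$ with $6\sigma<s_1$ and $s_0+\sigma<s_1-2\sigma$. Place on each side an auxiliary graph from Theorem 4, with $D\ge1/s_0$.

The new vertices are the walks of $t=\lceil\log_2N\rceil$ steps in the auxiliary graphs. Each side has $N'=ND^t\le(2D)^t$ of them. Join two walks on opposite sides if every vertex of one is adjacent, in the original graph, to every vertex of the other.

If $\tau\ge s_1N$, the walks inside a largest balanced biclique give $\tau'\ge N's_1(s_1-2\sigma)^t$. Conversely, the vertices visited by a new biclique form an old biclique. So $\tau\le s_0N$ gives $\tau'\le b:=\lfloor N'(s_0+\sigma)^t\rfloor$, and $b\ge1$. The ratio of the two bounds grows exponentially in $t$, so it is at least $(N')^{\theta_0}$ for a constant $\theta_0>0$.

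For $k>2$, add $k-2$ parts whose vertices are adjacent to everything in the other parts. □

**Proposition 14.** *For every $\theta<1$ there is $k_0$ such that $\mathrm{Gap}(k,\theta)$ is NP-hard for every $k\ge k_0$.*

## 5. Inapproximability of FSC

For a partition $C$, let $t_j$ be the number of dimensions in which all points of $C_j$ agree, and put $t(C)=\min_jt_j$.

**Proposition 15.** *From a $k$-partite graph $\mathcal G$ with parts of size $N$, one can construct in polynomial time a set of distinct integer points in dimension $d=kN$ such that $\max_Ct(C)=\tau(\mathcal G)$ and, for every partition $C$,*

$$\varepsilon\,(t(C)+1)^{1-\alpha}\le E(C)\le k\varepsilon\,t(C)^{1-\alpha}.\tag{5}$$

*The upper bound is read as infinite when $t(C)=0$.*

**Theorem 16** (*Approximability of FSC*). *There is an absolute constant $c>0$ such that the following hold for all fixed $\alpha>1$ and $\varepsilon>0$.*

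1. *For every fixed $k\ge2$, Algorithm 1 approximates FSC within $2d^{\alpha-1}$.*
2. *For every fixed $k\ge2$, approximating FSC within $d^{c(\alpha-1)}$ is NP-hard.*
3. *For every $\delta\in(0,1)$ and every fixed $k\ge k_0(\delta)$, approximating FSC within $d^{(1-\delta)(\alpha-1)}$ is NP-hard.*

**Proof.** Let $C$ be optimal and let $h_j$ minimize $c_{jh}$. Eq. (2) gives $E(C)\ge d^{1-\alpha}\sum_jc_{jh_j}$. Let $\mathbf x_{i_j}$ be the point of $C_j$ nearest to the mean in dimension $h_j$. Using it as the center at most doubles the sum of squares in that dimension. Algorithm 1 tries this choice and assigns the points optimally for it, so its value is at most $2\sum_jc_{jh_j}$. This proves (1).

Now suppose that $\mathrm{Gap}(k,\theta)$ is NP-hard and that FSC can be approximated within $d^{\theta'(\alpha-1)}$ for some $\theta'<\theta$. Run the algorithm on the data of Proposition 15, and let $C$ be its output. If $\tau\le b$, then $t(C)\le b$. If $\tau\ge bN^\theta$, then Eq. (5) gives

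$$t(C)+1\ge\frac{bN^\theta}{k^{1/(\alpha-1)}(kN)^{\theta'}}>2b$$

for large $N$, so $t(C)>b$. Computing $t(C)$ therefore solves $\mathrm{Gap}(k,\theta)$. Theorem 13 gives (2) with $c=\theta_0/2$, and Proposition 14 gives (3). □

## 6. Conclusions

Unless P = NP, the best polynomial-time approximation factor for FSC is $d^{\Theta(\alpha-1)}$ for every fixed $k\ge2$, and its exponent tends to $\alpha-1$ as $k$ grows. At $\alpha=2$, near the values recommended in Ref. [4], this is almost the full dimension. The bound applies to every initialization or restart strategy with polynomial total running time. It is a worst-case bound and does not rule out good performance on particular data models.

Our constant $c$ is very small, and we have not determined the exact exponent for small $k$ under P ≠ NP. Assuming the small set expansion hypothesis and NP ⊄ BPP, balanced biclique has no polynomial-time $N^{1-\delta}$ approximation for any $\delta>0$ [10]. Under these stronger assumptions, Proposition 15 shows that the exponent is $\alpha-1$ already for two clusters.

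## Appendix A. Proofs

For a $\lambda$-spread distribution $\nu$ and a real function $\varphi$, define $T\varphi(x)=\mathbb E_{v\sim\nu,\,t\in\mathbb F}\,\varphi(x+tv)$. The character $(-1)^{\operatorname{Tr}\xi(x)}$ is an eigenfunction of $T$ with eigenvalue $\Pr[\xi(v)=0]$. Hence

$$\mathbb E[\varphi\,T\varphi]\le(\mathbb E\varphi)^2+\lambda\,\mathbb E\varphi^2,\qquad \mathbb E[(T\varphi)^2]\le(\mathbb E\varphi)^2+\lambda^2\,\mathbb E\varphi^2.\tag{A.1}$$

Conditioning $\nu$ on an event of probability at least $1/2$ gives a $2\lambda$-spread distribution.

### A.1. Proof of Proposition 9

We begin with two lemmas on an arbitrary finite $\mathbb F$-vector space $\Omega$ with a $\lambda$-spread distribution $\nu$.

**Lemma 17.** *A nonzero function of degree at most $s$ along $\nu$ is nonzero on at least a fraction $1-s/q-\lambda$ of $\Omega$.*

**Proof.** Let $\varphi$ be the indicator of its support and let $a=\mathbb E\varphi>0$. On the support, $T\varphi\ge1-s/q$. Eq. (A.1) gives $a(1-s/q)\le a^2+\lambda a$. □

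**Lemma 18.** *Let $q\ge16$, $\lambda\le10^{-4}$, $\rho\le10^{-8}$ and $G:\Omega\to\mathbb F^L$. Suppose that, for each $v$ in the support of $\nu$, the map $t\mapsto G(x+tv)$ has degree at most 8 for all but a fraction $\rho$ of the points $x$. Then $G$ differs on at most a fraction $4\rho$ of $\Omega$ from a function of degree at most 8 along $\nu$.*

**Proof.** For $v$ in the support and distinct nonzero $t_1,\dots,t_9$, define the operator

$$RG(x)=\sum_{i=1}^9 b_i\,G(x+t_iv),$$

where the $b_i$ are the Lagrange coefficients for evaluation at 0. These operators commute, because they are linear combinations of translations. Put

$$e(G)=\max_R\Pr_x[G(x)\ne RG(x)].$$

By hypothesis, $e(G)\le\rho$.

Choose a random $R$ by taking $v\sim\nu$ and the $t_i$ uniformly. Let $G'(x)$ be a most likely value of $RG(x)$. We show that, whenever $e=e(G)\le10^{-8}$,

$$\Pr[G'\ne G]\le2e,\qquad e(G')\le e/2.\tag{A.2}$$

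Put $\varphi(x)=\Pr_R[G(x)\ne RG(x)]$. Then $\mathbb E\varphi\le e$, and $G'(x)\ne G(x)$ implies $\varphi(x)\ge1/2$. This gives the first inequality.

For the second we need two estimates. For any function $F$, a union bound over the nine points gives

$$\Pr_R[RF(x)\ne0]\le18\,T\mathbf 1_{\{F\ne0\}}(x).\tag{A.3}$$

For any $\varphi_0:\Omega\to[0,1]$ with mean at most $e$, Eq. (A.1) and Markov's inequality give

$$\Pr_x[T\varphi_0(x)\ge a]\le2\cdot10^{-8}\,e/a^2.\tag{A.4}$$

Let $R,R'$ be independent. Compare both $RG(x)$ and $R'G(x)$ with $RR'G(x)=R'RG(x)$. By Eq. (A.3),

$$\Pr_R[RG(x)\ne G'(x)]\le\Pr_{R,R'}[RG(x)\ne R'G(x)]\le36\,T\varphi(x).$$

Call $x$ *stable* if $T\varphi(x)<1/720$. At a stable point the left side is at most $1/20$.

Fix an operator $R_0$ and put $F=G-R_0G$. Suppose that $x$ and the nine points read by $R_0$ at $x$ are stable. With probability at least $1/2$, $RG$ equals $G'$ at all ten points, and then

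$$(G'-R_0G')(x)=RF(x).$$

If the left side is nonzero, Eq. (A.3) forces $T\mathbf 1_{\{F\ne0\}}(x)\ge1/36$. Applying Eq. (A.4) to this event and to the ten stability conditions, we get

$$\Pr[G'\ne R_0G']\le(10\cdot720^2+36^2)\cdot2\cdot10^{-8}\,e\le e/2.$$

This proves Eq. (A.2).

Now iterate the correction. Since $e(G)$ is an integer multiple of $1/|\Omega|$, it reaches zero, and the total fraction of points changed is at most $4\rho$. When it is zero, any ten values on a line in a supported direction fit a polynomial of degree at most 8. Hence the whole line does. □

**The space.** We may assume $\lambda\le10^{-5}$. Add isolated vertices so that $\Gamma$ has vertex set $\{0,1\}^m$, at most doubling their number. Apply Corollary 2 with $\lambda/2$, and let

$$H=\operatorname{span}\{\mathbf u_i\mathbf u_i^{\mathrm T}:1\le i\le\ell\}.$$

This space of $m\times m$ matrices has dimension $O(m)$ and contains all diagonal matrices.

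Let $\nu_0$ be the distribution of $a\mathbf u_i\mathbf u_i^{\mathrm T}$ for random $i$ and $a\in\mathbb F$. A nonzero linear functional on $H$, evaluated at $\mathbf u_i\mathbf u_i^{\mathrm T}$, is a quadratic form in $\mathbf u_i$ that does not vanish on the whole list. It is therefore nonzero with probability at least $1-\lambda/2$, and the factor $a$ then makes it uniform. Since $1/q\le\lambda/2$, any product of copies of $\nu_0$ and uniform distributions on $\mathbb F$ is $\lambda$-spread.

Put $\Omega=H^2$, and regard $\omega=(M,M')$ as a block diagonal matrix of order $2m$. Let $\mathcal P_j$ be the space of functions on $\Omega$ spanned by products of at most $j$ minors of $\omega$, with the empty minor equal to 1. Directions from $\nu_0^2$ have rank at most 2, and $\det(A+tB)$ has degree at most $\operatorname{rank}B$. So every member of $\mathcal P_j$ has degree at most $2j$ along $\nu_0^2$.

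Let $I\subset\Omega$ be the set of diagonal 0–1 matrices, identified with ordered pairs of vertices of $\Gamma$. On $I$, the principal minors $\Delta_S$ are the multilinear monomials. They form a basis of the functions on $I$.

Let $\zeta_1,\dots,\zeta_J$ consist of the $2m$ functions $\omega_{ii}^2-\omega_{ii}$ and a basis for the span of the off-diagonal entries, viewed as linear functions on $\Omega$. They all vanish on $I$. Since $\dim\Omega=O(m)$, we have $J=O(m)$.

**Lemma 19.** *Let $\Phi$ be a linear combination of products of at most three principal minors. If $\Phi$ vanishes on $I$, then $\Phi=\sum_j\zeta_jG_j$ with all $G_j\in\mathcal P_4$.*

**Proof.** Write $F\equiv_sF'$ if $F-F'\in\sum_j\zeta_j\mathcal P_s$. For $i\in S$, expansion along row $i$ gives

$$\Delta_S\equiv_1\omega_{ii}\Delta_{S\setminus i}.$$

It follows that $\omega_{ii}\Delta_{S'}\equiv_2\Delta_{S'\cup i}$ for all $i$ and $S'$. For $i\notin S'$ this is the preceding relation. For $i\in S'$ we have

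$$\omega_{ii}\Delta_{S'}\equiv_2\omega_{ii}^2\Delta_{S'\setminus i}\equiv_1\omega_{ii}\Delta_{S'\setminus i}\equiv_1\Delta_{S'}.$$

Consequently $\Delta_S\Delta_{S'}\equiv_3\Delta_{S\setminus i}\Delta_{S'\cup i}$ for $i\in S$. Moving the elements of $S$ one at a time gives $\Delta_S\Delta_{S'}\equiv_3\Delta_{S\cup S'}$. Applying this twice gives $\Delta_S\Delta_{S'}\Delta_{S''}\equiv_4\Delta_{S\cup S'\cup S''}$.

Thus $\Phi\equiv_4\sum_Sa_S\Delta_S$ for some scalars $a_S$. Restricting to $I$ shows that they are all zero. □

**The identities.** Let $A_\Gamma$ be the linear combination of principal minors that equals the adjacency indicator of $\Gamma$ on $I$. It can be tabulated on $\Omega$ in time $2^{O(m)}$. Put $L=2J+1$. For $(M,M',M'')\in H^3$, write $\omega=(M,M')$, $\omega'=(M',M)$ and $\omega''=(M,M'')$. Consider the following identities for $G=(G_0,\dots,G_{2J}):\Omega\to\mathbb F^L$:

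$$G_0(\omega)=G_0(\omega''),\tag{A.5a}$$

$$G_0(\omega)^3-1=\sum_{j=1}^J\zeta_j(\omega)G_j(\omega),\tag{A.5b}$$

$$A_\Gamma(\omega)\big[G_0(\omega)^2+G_0(\omega)G_0(\omega')+G_0(\omega')^2\big]=\sum_{j=1}^J\zeta_j(\omega)G_{J+j}(\omega).\tag{A.5c}$$

The field contains three cube roots of unity, and two such roots $a,b$ satisfy $a^2+ab+b^2=0$ exactly when they differ. If Eq. (A.5) holds on all of $H^3$, then $G_0$ depends only on its first argument. Restricting to $I$ then shows that it defines a proper 3-coloring of $\Gamma$.

Conversely, take a proper coloring by cube roots of unity. Extend it to a linear combination $G_0$ of principal minors of the first block. Lemma 19 supplies the other coordinates of a solution $G$ of Eq. (A.5). This solution has degree at most 8 along $\nu_0^2$.

**The tests.** Let $X=\Omega\times\mathbb F^L$, and let $\nu$ be the product of $\nu_0^2$ and the uniform distribution on $\mathbb F^L$. For any $G$, put $f_G(\omega,y)=\langle y,G(\omega)\rangle$.

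A test chooses $M,M',M''\in H$, $v\sim\nu_0^2$, $y,y'\in\mathbb F^L$ and $a\in\mathbb F\setminus\{0\}$. It accepts $f:X\to\mathbb F$ if all of the following hold.

- (i) $f(\omega,y+y')=f(\omega,y)+f(\omega,y')$ and $f(\omega,ay)=af(\omega,y)$.
- (ii) The map $t\mapsto f(\omega+tv,y)$ has degree at most 8.
- (iii) Eq. (A.5) holds after the following substitution. It involves $G$ only through three values of $G_0$ and two sums. Each has the form $\langle s,G(\omega^*)\rangle$ with $s$ and $\omega^*$ determined by $M,M',M''$. Replace it by $f(\omega^*,y+s)-f(\omega^*,y)$.

A test reads $r=q+14$ points, counted with repetition, and each is uniform on $X$. The space and the two multisets have size $2^{O(m)}$, which is polynomial in the size of $\Gamma$. This proves (1). For a 3-colorable graph, the solution $G$ above gives a function $f_G$ that passes every test and has degree at most 9 along $\nu$. This proves (2).

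**Soundness.** Put $\rho=(1+10qr)\gamma$, and choose $\gamma$ so small that $12\rho\le10^{-8}$ and $(1+48r)\rho<1/2$. Suppose that $f$ fails less than a fraction $\gamma$ of the tests.

Let $\gamma_\omega$ be the failure probability of (i) given $\omega$. If $\gamma_\omega<1/(10q)$, Theorem 3 gives an additive map $\phi$ within distance $2\gamma_\omega$ of $f(\omega,\cdot)$. It violates $\phi(ay)=a\phi(y)$ with probability at most $5\gamma_\omega<1/(2q)$. For each $a$, the additive map $y\mapsto\phi(ay)-a\phi(y)$ is either zero or nonzero on at least half of its domain. So it is zero for every $a$, and $\phi$ is $\mathbb F$-linear.

Thus $f(\omega,\cdot)$ is within $10q\gamma_\omega$ of a linear map, a bound that is trivial when $\gamma_\omega\ge1/(10q)$. Hence $f$ is within $10q\gamma$ of some $f_G$. By (1), this $f_G$ fails at most a fraction $\rho$ of the tests.

If $G$ does not have degree at most 8 on a line, the vectors $y$ that pass (ii) on that line form a proper subspace. Such lines therefore have probability at most $2\rho$. Let $V$ be the set of directions for which at most a fraction $12\rho$ of the lines are of this kind. Markov's inequality gives $\nu_0^2(V)\ge5/6$.

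Apply Lemma 18 to $\nu_0^2$ conditioned on $V$. We obtain $G^*$, within distance $48\rho$ of $G$, that has degree at most 8 on every line with direction in $V$. The function $f_{G^*}$ fails less than half of the tests. So $G^*$ satisfies Eq. (A.5) on more than half of $H^3$.

Condition $(v_1,v_2,v_3)\sim\nu_0^3$ on the event that $(v_1,v_2)$, $(v_2,v_1)$ and $(v_1,v_3)$ all lie in $V$. This event has probability at least $1/2$, so the resulting distribution is $2\lambda$-spread. Along it, the difference between the two sides of each identity has degree at most 24. Since $1-24/q-2\lambda>1/2$, Lemma 17 shows that these differences vanish everywhere. Hence $\Gamma$ is 3-colorable, which proves (3). □

### A.2. Proof of Proposition 10

All implied constants in this proof are absolute. Let $\nu$ be $\lambda$-spread. Fix the line $(x,v)$, and put

$$\phi(t,\beta)=\varphi(x+tv,\beta),\qquad\mu_{x,v}=\mathbb E\phi,\qquad\eta_{x,v}=\mathbb E|\phi|.$$

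For each of the $q^{10}$ polynomials $p$ of degree at most 9, define

$$\chi_p(t,\beta)=(-1)^{\operatorname{Tr}(\beta p(t))},\qquad\hat\phi(p)=\mathbb E[\phi\chi_p],\qquad z(p)=\mathbb E\chi_p=\Pr_t[p(t)=0].$$

We have $z(0)=1$, and $z(p)\le9/q$ for $p\ne0$. By Eq. (3), the indicator of $\Lambda$ is $q^{-10}\sum_p\prod_i\chi_p(t_i,\beta_i)$. Therefore

$$\mathbb E_\Lambda\prod_{i=1}^j\phi(t_i,\beta_i)=\frac{\mu_{x,v}^j+\sum_{p\ne0}\hat\phi(p)^jz(p)^{31-j}}{1+\sum_{p\ne0}z(p)^{31}}.\tag{A.6}$$

The denominator is $1+O(1/q)$. We claim that the sum in the numerator is $O(\eta_{x,v}/q)$.

For $j\le20$, use $|\hat\phi(p)|\le\eta_{x,v}\le1$. The sum is then at most $q^{10}(9/q)^{11}\eta_{x,v}$ in absolute value.

For $21\le j\le30$, note that $\mathbb E[\chi_p\chi_{p'}]=z(p-p')$. The Gram matrix of any $q$ of the functions $\chi_p$ thus has norm at most 10. So the $q$ largest values of $\hat\phi(p)^2$ sum to at most $10\,\mathbb E\phi^2\le10\eta_{x,v}$, and every other value is at most $10\eta_{x,v}/q$. It follows that

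$$\sum_p|\hat\phi(p)|^j\le10\eta_{x,v}+q^{10}(10\eta_{x,v}/q)^{10}=O(\eta_{x,v}).$$

Since $z(p)^{31-j}\le9/q$ for $p\ne0$, the claim follows.

Hence Eq. (A.6) equals $\mu_{x,v}^j+O(\eta_{x,v}/q)$. Over a random line, $\eta_{x,v}$ has mean $\mathbb E|\varphi|$ and $\mu_{x,v}$ has mean $\mathbb E\varphi$. With $\bar\varphi(x)=\mathbb E_\beta\varphi(x,\beta)$, we have $\mathbb E\mu_{x,v}^2=\mathbb E[\bar\varphi\,T\bar\varphi]$. So Eq. (A.1) bounds the variance of $\mu_{x,v}$ by $\lambda\,\mathbb E|\varphi|$. Taylor's theorem on $[-1,1]$ gives

$$\big|\mathbb E\mu_{x,v}^j-(\mathbb E\varphi)^j\big|\le\binom j2\lambda\,\mathbb E|\varphi|.$$

The total error is $O(\lambda+1/q)\,\mathbb E|\varphi|$, so a small enough $\lambda_0$ suffices. □

### A.3. Proof of Proposition 11

Put $\delta=2^{-40}$ and $\mu=\mathbb E\psi$, and write $\psi_i=\psi(\pi_i)$ and $g_i=g(\pi_i)$. Replacing $\psi$ by $-\psi$ exchanges $a_+$ and $a_-$, so we may assume $\mu\ge0$.

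*Case 1: $\eta\le0.9$.* Expand $\prod_i(1-\psi_i)$ and apply Proposition 10 to every term of degree between 1 and 30. This gives

$$2a_-\le(1-\mu)^{31}+\mu^{31}+2^{31}\delta\eta+\mathbb E\Big[\Big|\prod_i\psi_i\Big|+\Big|\prod_ig_i\Big|\Big].$$

The first two terms sum to at most 1. The last expectation is at most $\Pr[|\psi_1|=|\psi_2|]$. By Proposition 10 applied to $|\psi|$, this probability is at most $1-2\eta(1-\eta)+4\delta\eta$. Hence $2a_-\le2-\eta/10$.

In the remaining cases $\eta>0.9$, so $\mathbb E\prod_ig_i\le\mathbb E|g_1|\le1-\eta+\delta<0.11$.

*Case 2: $\eta>0.9$ and $\mu\le0.01$.* In $a_++a_-$, the terms of odd degree in $\psi$ cancel, including the term of degree 31. Proposition 10 gives

$$a_++a_-\le\tfrac12\big[(1+\mu)^{31}+(1-\mu)^{31}\big]+2^{31}\delta+0.11<1.3.$$

*Case 3: $\eta>0.9$ and $\mu>0.01$.* Bound the factor $1-\psi_{31}$ by 2 and expand the other thirty factors. We get

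$$2a_-\le2(1-\mu)^{30}+2^{31}\delta+0.11<1.6.$$

In Cases 2 and 3, $\min(a_+,a_-)<0.8<1-\eta/20$. □

### A.4. Proof of Proposition 14

We adapt the amplification for cliques in Ref. [25]. Choose $\delta\in(0,1/3)$ with $1-3\delta\ge\theta$. Apply Theorem 5 with $\eta=\delta/(2K_\delta)$ and Theorem 6 with $s=3\cdot2^{-\ell}$. Since $\log_2(1/s)\ge\ell/2$, we have $2^{fD}\le M^\delta$. Let $k\ge2^{f+\ell}$.

In each of the $k$ parts, a vertex consists of one of the $M$ tuples of groups and a choice of one original vertex for each entry of the tuple. Thus $N=M2^{fD}\le M^{1+\delta}$. Join two vertices in different parts if every original vertex chosen by one is equal or adjacent to every original vertex chosen by the other. A clique of size $R$ meets every group and gives $\tau\ge M$.

Suppose instead that the clique number is at most $2^{-\ell}R$. Let $A_1,\dots,A_k$ be as in Definition 7, and let $B_j$ be the set of original vertices chosen in $A_j$. The vertices lying in at least two of the $B_j$ form a clique. Some $B_j$ has at most $2^fR/k\le2^{-\ell}R$ other vertices, so it meets fewer than $sR$ groups. By Theorem 6, $A_j$ uses fewer than $M^\delta$ tuples. Hence $\tau\le b:=\lfloor M^{2\delta}\rfloor$.

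Finally, $M/b\ge M^{1-2\delta}\ge N^{1-3\delta}\ge N^\theta$. □

### A.5. Proof of Proposition 15

The dimensions are the vertices of $\mathcal G$. We first specify the supports of the data points.

- For each $j$, there are two *anchors of type $j$*. They are zero on $V_j$ and nonzero elsewhere.
- For each nonadjacent pair $u\in V_i$, $v\in V_j$ with $i<j$, there is a point $\mathbf x^{uv}$. It is zero on $(V_i\cup V_j)\setminus\{u,v\}$ and nonzero elsewhere.

Number all these points. Give every nonzero entry of the $l$th point the value $lB$, where $B=\lceil2\varepsilon\rceil d^{\lceil\alpha\rceil}$. Two different points then agree in a dimension only if both are zero there.

If $C_j$ is constant in dimension $h$, then $c_{jh}=\varepsilon$. Otherwise $c_{jh}\ge B^2/2\ge\varepsilon d^{\alpha-1}$. Therefore

$$t_j\le\sum_h(c_{jh}/\varepsilon)^{-1/(\alpha-1)}\le t_j+1,$$

and Eq. (5) follows from Eq. (2).

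Let $A_1,\dots,A_k$ attain $\tau(\mathcal G)$. Put the anchors of type $j$ in $C_j$. Put $\mathbf x^{uv}$ in $C_i$ if $u\notin A_i$. Otherwise $v\notin A_j$, and we put it in $C_j$. Every cluster $C_j$ is then zero on $A_j$, so $t(C)\ge\tau(\mathcal G)$.

Conversely, let $t(C)\ge1$. Anchors of different types agree in no dimension, so they lie in different clusters. There are $k$ types and $k$ clusters. After relabeling, $C_j$ therefore contains both anchors of type $j$. Its set $A_j$ of constant dimensions is a nonempty subset of $V_j$, and all its points are zero on $A_j$.

For a nonadjacent pair $u\in V_i$, $v\in V_j$, the point $\mathbf x^{uv}$ must consequently lie in $C_i$ or $C_j$. Hence $u\notin A_i$ or $v\notin A_j$. So any two vertices in different sets $A_j$ are adjacent, and $t(C)\le\tau(\mathcal G)$. □
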